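# Deterministic Unsupervised Feature Selection on Data Streams with Offline Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequent Directions finds a near-optimal low-rank subspace of a data stream deterministically, in one pass, and with a number of memory words that does not depend on the stream length. We show that the same is possible for selecting original features.

For points in $\mathbf R^m$, our algorithm can at any time return $O(k/\varepsilon)$ features that reconstruct the data within $1+\varepsilon$ times the best rank-$k$ error. It stores $mk\cdot\mathrm{poly}(1/\varepsilon,\log k)$ words. The number of features is optimal even offline, and for $k\ge2$ every deterministic selector that discards half of the features needs $\Omega(mk)$ words. With more memory, still linear in $m$, we also match the deterministic offline guarantees for $k$-means and for a prescribed number of features.

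The Frequent Directions sketch and the feature norms alone cannot give a ratio below $2-o(1)$. Our main tool is an additional sketch certifying that the information discarded by Frequent Directions is nearly uncorrelated on the selected features. The algorithms use exact real arithmetic, and their memory has a large polynomial dependence on $1/\varepsilon$.

## 1. INTRODUCTION

Unsupervised feature selection asks for a few coordinates of the data that represent all the others. Offline, deterministic algorithms solve this problem with strong guarantees, both for reconstruction [2, 15] and for clustering [3, 7]. The difficulty on a stream is that the objects being selected never arrive as whole items. Each datapoint reveals one more entry of every feature, and the last few points may decide which features matter. Storing the $m\times m$ second-moment matrix solves the problem, but at quadratic cost.

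Huang, Yoo, and Kasiviswanathan [16] proposed selecting features from a Frequent Directions sketch [17]. Their method is deterministic, makes one pass, and can run on an unbounded stream. Under eigenvalue gap assumptions, they show that its feature scores are close to batch scores. The quality of the selected set is assessed experimentally, through $k$-means. This leaves a basic question: can an algorithm of this kind select features that are provably as good as the offline guarantees, on every stream?

We answer this question affirmatively. Let OPT be the squared Frobenius error of the best rank-$k$ approximation of the data seen so far. Each of the following is achieved by a deterministic one-pass algorithm, at every timestep, with no assumption on the data.

(a) **Reconstruction.** We select $O(k/\varepsilon)$ features with error at most $(1+\varepsilon)\mathrm{OPT}$, using $mk\cdot\mathrm{poly}(1/\varepsilon,\log k)$ words (Theorem 3.4). Even offline, $\Omega(k/\varepsilon)$ features are necessary [11].

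(b) **Clustering.** We select $O(k/\varepsilon^2)$ weighted features that preserve the $k$-means cost of every partition within $1\pm\varepsilon$, using $mk^2\cdot\mathrm{poly}(1/\varepsilon)$ words (Theorem 3.6). This matches the offline feature count of [7].

(c) **A prescribed budget.** For any $h\ge k$, we select at most $h$ features with error at most $(1+\varepsilon)\frac{h+1}{h+1-k}\mathrm{OPT}$, using $m\cdot\mathrm{poly}(h/\varepsilon)$ words (Theorem 3.7). Up to the factor $1+\varepsilon$, this is the offline bound of [15], which is tight for $h=k$ [10].

Section 5 shows that the dependence on $m$ and $k$ in (a) is optimal up to $\mathrm{poly}(\log k)$ factors. It also shows that no change to the scoring rule of [16] could give (a).

**Our Techniques.** Frequent Directions splits the second-moment matrix into a stored part and a discarded part. Averaging selected features suppresses the discarded part only if it is nearly uncorrelated on those features. A deterministic algorithm has to verify this for a set that it chooses only at the end.

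We use the fact that every individual piece discarded by Frequent Directions has a flat spectrum. We construct a fixed family of small blocks such that every flat matrix is nearly diagonal on an average block. The deviation from diagonal can be recorded in counters that add over time. A feature joins more blocks as it loses more energy. At query time, the blocks act as importance samples from any desired distribution, and each carries a certificate that can be checked.

## 2. PRELIMINARIES

**Notation.** The columns of $Y\in\mathbf R^{m\times n}$ are the points seen so far, and its rows are the features. We write $Y_S$ for the rows in $S$, and $\mathrm{OPT}=\|Y-Y_{(k)}\|_F^2$, where $Y_{(k)}$ is a best rank-$k$ approximation. The spectral norm is $\|\cdot\|$, and $\mathbf 1_J$ is the indicator vector of $J$.

For symmetric $Z$, let $Z_+$ be its positive part and $\mathrm{Diag}\,Z$ its diagonal part. For a list $\sigma$ of indices, possibly with repetitions, $Z[\sigma]$ is the corresponding principal submatrix. If $Z\succeq0$ has diagonal blocks $Z_{jj}$, the Cauchy–Schwarz inequality gives

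$$Z\preceq\bigoplus_j\gamma_jZ_{jj}\qquad\text{whenever }\gamma_j>0\text{ and }\sum_j1/\gamma_j\le1.\tag{1}$$

We use two offline results. The first extends the sparsification theorem of Batson, Spielman, and Srivastava [1].

**Theorem 2.1 (Cohen, Nelson, and Woodruff [9]).** *Suppose $\|\sum_ax_ax_a^\top\|\le1$ and $\sum_a\|x_a\|^2\le r$, where $r\ge1$. For $\delta\in(0,1)$, a deterministic polynomial-time algorithm finds weights $s_a\ge0$, of which $O(r/\delta^2)$ are nonzero, with $\|\sum_a(s_a-1)x_ax_a^\top\|\le\delta$.*

By concatenating and rescaling vectors, the theorem applies to a constant number of families with common weights. A one-dimensional family preserves a given nonnegative sum within $1\pm\delta$.

**Theorem 2.2 (Guruswami and Sinop [15]).** *For any matrix $A$ and $h\ge k$, a deterministic polynomial-time algorithm finds at most $h$ rows such that projecting the rows of $A$ onto their span has squared error at most $\frac{h+1}{h+1-k}\|A-A_{(k)}\|_F^2$.*

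**Frequent Directions.** The sketch is a matrix $B\in\mathbf R^{m\times\ell}$. At step $t$, the new point replaces a zero column, and all $\ell$ squared singular values are reduced by the smallest one. The positive semidefinite matrix $Z_t$ removed from $BB^\top$ satisfies

$$\|Z_t\|\le\mathrm{tr}(Z_t)/\ell.\tag{2}$$

Put $N=\sum_tZ_t=YY^\top-BB^\top$ and $e_i=N_{ii}$. Then $\|N\|\le\mathrm{tr}(N)/\ell$. Let $V\in\mathbf R^{m\times k}$ contain the top $k$ left singular vectors of $B$, and define

$$B^\perp=(I-VV^\top)B,\qquad T=\mathrm{tr}\,N+\|B^\perp\|_F^2=\|Y\|_F^2-\|V^\top B\|_F^2.$$

The rows of $B,B^\perp,V$ are written as column vectors $b_i,b_i^\perp,v_i$. Since $\|V^\top B\|_F^2\ge\|Y_{(k)}\|_F^2-k\|N\|$, we have the standard bounds [14]

$$\mathrm{OPT}\le\|(I-VV^\top)Y\|_F^2\le T\le\frac{\mathrm{OPT}}{1-k/\ell}.\tag{3}$$

## 3. FEATURE SELECTION ON STREAMS

### 3.1 Problem Formulation

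Points arrive one at a time, and a query may follow any arrival. In the reconstruction problem, the answer is a set $S\subseteq[m]$ and a decoder $D$, with error $\|Y-DY_S\|_F^2$. In the clustering problem, the answer is a weighted set of features.

As in [16, 17], a word holds a real number or an index, and arithmetic and spectral decompositions are exact. Memory bounds count everything kept between arrivals. Updates, queries, and the one-time construction of a data-independent table take time polynomial in $m$ and the parameters. Their scratch space is not counted.

We assume that $\varepsilon$ is below a small absolute constant and prove bounds with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling gives the stated results.

### 3.2 Motivation and Framework

If $N$ were diagonal, $B$ and $(e_i)$ would determine $YY^\top$. The following definition records how close to diagonal $N$ is known to be on a list of features.

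A **certified sample** is a list $\sigma$ of features, with repetitions allowed. Each member $a$ carries a weight $w_a>0$ and numbers $d_a,f_a\ge0$, such that

$$N[\sigma]\preceq\mathrm{diag}(d)+F\quad\text{for some }F\succeq0\text{ with }F_{aa}=f_a.\tag{4}$$

The algorithm knows $d$ and $f$, but not $F$. Condition (4) is unaffected by changing weights or deleting members. A subscript $a$ on a quantity indexed by features refers to the feature of member $a$. The **trivial sample** lists each feature once, with $w_a=1$, $d_a=0$, and $f_a=e_a$.

**Proposition 3.1.** *Let $s\ge1$ be an integer and $\xi\in(0,1)$. There is a deterministic one-pass algorithm using $O(ms\xi^{-15})$ words that maintains $B$ and $(e_i)$ for some $\ell\ge2s$, with the following property. At any time, given an integer power of two $\Lambda\ge\mathrm{tr}\,N$ and a probability vector $p\in\mathbf R^m$, it produces an explicit distribution on polynomially many certified samples such that:*

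1. *Every member satisfies $d_a\le(1+\xi)e_a$ and $w_ad_a\le\Lambda/s$.*
2. *$\mathbb E\sum_aw_af_a\le\xi\Lambda$.*
3. *For all scalars $g_i\ge0$, $\mathbb E\sum_aw_ag_a\le2\sum_ig_i$.*
4. *For all vectors $g_i$ that vanish when $p_i=0$,*
$$\mathbb E\Big\|\sum_aw_ag_a-\sum_ig_i\Big\|^2\le\frac1s\sum_{i:p_i>0}\frac{\|g_i\|^2}{p_i}.$$

No random choice is ever made. When we need a sample that is about as good as average, we enumerate the samples and check them.

### 3.3 A Sketch That Certifies Its Samples

This subsection proves Proposition 3.1. Set

$$\beta=\frac1{\lceil12/\xi\rceil},\quad\theta=\beta^2,\quad\zeta=\beta^5,\quad q=\frac{8s}{\theta^2},\quad\ell=\frac{2q}{\zeta}.$$

If $\ell>m$, nothing is discarded and the trivial sample suffices. Otherwise choose a prime $M\in[2m,4m]$. The elements of $[M]$ are called *slots*.

**Lemma 3.2.** *One can construct a distribution on $O(M/\zeta^2)$ subsets $J\subset[M]$ of size $q$, called blocks, in which each slot has inclusion probability at most $2q/M$. For all vectors $x_a$ and all $K\succeq0$, it satisfies*

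$$\mathbb E\Big\|\frac Mq\sum_{a\in J}x_a-\sum_ax_a\Big\|^2\le\frac{2M}q\sum_a\|x_a\|^2,\tag{5}$$

$$\mathbb E\sum_{a\ne a'\in J}K_{aa'}\le2\zeta\frac qM\,\mathrm{tr}\,K+2\frac{q^2}{M^2}\mathbf 1^\top K\mathbf 1.\tag{6}$$

*Proof.* Consider the images of a fixed $q$-set under all invertible affine maps of $\mathbf F_M$. The average $C$ of $\mathbf 1_J\mathbf 1_J^\top$ has diagonal entries $q/M$ and off-diagonal entries $q(q-1)/(M(M-1))$. Thus

$$0\prec C\preceq(q/M)I+(q/M)^2\mathbf 1\mathbf 1^\top.$$

Apply Theorem 2.1 to the normalized vectors $C^{-1/2}\mathbf 1_J$, with $\delta=\zeta/3$. Testing the resulting approximation of $C$ on $\mathbf 1$ shows that its total weight is $1\pm\delta$. After normalizing, we have a distribution with

$$(1-\zeta)C\preceq\mathbb E\,\mathbf 1_J\mathbf 1_J^\top\preceq(1+\zeta)C.$$

The diagonal shows that inclusion probabilities are $(1\pm\zeta)q/M$. For (5), subtract the mean from all the $x_a$, which leaves the left side unchanged, and use the upper bound. For (6), take the trace of the upper bound against $K$ and subtract the diagonal contribution, which is at least $(1-\zeta)(q/M)\mathrm{tr}\,K$. ∎

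The next lemma is the central estimate. It requires no uniformity of the diagonal of $G$. This matters because a single discarded piece may be concentrated on very few features.

**Lemma 3.3.** *Let $G\succeq0$ be an $M\times M$ matrix with $\|G\|\le\mathrm{tr}(G)/\ell$. Then*

$$\mathbb E\,\mathrm{tr}\big(G[J]-(1+\beta)\,\mathrm{Diag}\,G[J]\big)_+\le\frac\zeta\beta\,\frac qM\,\mathrm{tr}\,G.$$

*Proof.* With the convention $0/0=0$, define

$$K_{aa'}=\frac{G_{aa'}^2}{G_{aa}+G_{a'a'}}=\int_0^\infty G_{aa'}^2\exp(-uG_{aa})\exp(-uG_{a'a'})\,du.$$

By the Schur product theorem, $K\succeq0$. Moreover, $\mathrm{tr}\,K=\mathrm{tr}(G)/2$ and

$$\mathbf 1^\top K\mathbf 1\le\sum_{a:G_{aa}>0}\frac{(G^2)_{aa}}{G_{aa}}\le M\|G\|.$$

Hence (6) gives $\mathbb E\sum_{a\ne a'\in J}K_{aa'}\le2\zeta(q/M)\mathrm{tr}\,G$.

Fix $J$, and let $P$ project onto the positive eigenspace of $G[J]-(1+\beta)\mathrm{Diag}\,G[J]$. Since $P_{aa}=\sum_{a'}P_{aa'}^2$, the trace of the positive part is at most

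$$\sum_{a\ne a'\in J}\Big(P_{aa'}G_{aa'}-\frac\beta2(G_{aa}+G_{a'a'})P_{aa'}^2\Big)\le\frac1{2\beta}\sum_{a\ne a'\in J}K_{aa'}.$$

The last step maximizes each summand over $P_{aa'}$. Taking expectations proves the lemma. ∎

---

**Algorithm 1: CertifiedSketch** (update at time $t$)

1. Update $B$, obtaining $Z_t$, and add the diagonal of $Z_t$ to $(e_i)$.
2. Call $\Lambda\in\{2^j:j\in\mathbf Z\}$ *live* if $\theta\Lambda<\mathrm{tr}\,N\le\Lambda$. Create an empty slot table for each newly live scale, and delete the tables of expired scales.
3. For each live scale $\Lambda$:
   - Set $\nu_i=1+\lfloor me_i/\Lambda\rfloor$. Give feature $i$ unused slots until it owns $\nu_i$ slots.
   - For each new slot $a$ and each block $J\ni a$, initialize a counter $c_{a,J}$ to its owner's value of $e_i$ before this step.
   - Define $G_{aa'}=(Z_t)_{ii'}/\sqrt{\nu_i\nu_{i'}}$ when $i,i'$ own $a,a'$. Rows and columns of unused slots are zero.
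   - For each block $J$, compute $\widehat F=(G[J]-(1+\beta)\mathrm{Diag}\,G[J])_+$. For each slot $a\in J$ with owner $i$, add $\nu_i\widehat F_{aa}$ to $c_{a,J}$.

---

There are enough slots because $\sum_i\nu_i\le2m$. At most $O(\log(1/\beta))$ scales are live, and each has $O(Mq/\zeta^2)=O(ms\beta^{-14})$ counters. This proves the memory bound. Also, $G=UZ_tU^\top$ for a matrix $U$ with orthonormal columns. By (2), Lemma 3.3 therefore applies at every step.

**Forming the samples.** If $\mathrm{tr}\,N\le\theta\Lambda$, the trivial sample has all the required properties. Otherwise $\Lambda$ is live, and we use its table and the current values of $\nu_i$.

Call feature $i$ *direct* if $\nu_i<\theta mp_i$. For any other feature, call the first $\mu_i=\lceil\theta\nu_i\rceil$ slots that it received *early*. The sample for block $J$ consists of:

- every direct feature, with $w=1$, $d=0$, and $f=(1+1/\beta)e_i$;
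- the owner $i$ of each early slot $a\in J$, with
$$w_a=\frac M{q\mu_i},\qquad d_a=(1+\beta)^2e_i,\qquad f_a=(1+1/\beta)c_{a,J}.$$

**Verifying the certificate.** At a past step $t$, let $\sigma_t$ be the members whose slots had been assigned by the end of that step. Let $\sigma_t'$ be all other members, including the direct ones. By (1),

$$Z_t[\sigma]\preceq(1+\beta)Z_t[\sigma_t]\oplus(1+1/\beta)Z_t[\sigma_t'].$$

Undoing the scaling in $G$ gives $Z_t[\sigma_t]\preceq(1+\beta)\mathrm{Diag}\,Z_t[\sigma_t]+F_t$. Here $F_t\succeq0$, and its diagonal consists of the counter increments. Thus (4) holds with

$$F=(1+1/\beta)\sum_t\big(F_t\oplus Z_t[\sigma_t']\big).$$

The initialization of the counters makes the diagonal of $F$ exactly $f$.

**Properties 1, 3, and 4.** We have $e_i\le\nu_i\Lambda/m$. For an early slot with owner $i$, it follows that

$$w_a\nu_i\le\frac M{q\theta},\qquad w_ae_i\le\frac{4\Lambda}{q\theta},\qquad w_ap_i\le\frac4{q\theta^2}=\frac1{2s}.\tag{7}$$

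Property 1 follows from the second inequality and $(1+\beta)^2\le1+\xi$. Property 3 follows from the inclusion probabilities. For property 4, apply (5) with $x_a=g_i/\mu_i$ on early slots and zero elsewhere, and use the third inequality. Direct features contribute no error.

**Property 2.** There are three contributions.

First, the direct features satisfy $\sum e_i\le(\Lambda/m)\sum\nu_i\le\theta\Lambda$.

Second, consider the initial counter values. Let $e_i^0$ be the value of $e_i$ just before $\Lambda$ became live, so $\sum_ie_i^0\le\theta\Lambda$. An early slot assigned at that step starts at $e_i^0$. One assigned later starts below

$$(\mu_i-1)\Lambda/m\le\theta(\nu_i-1)\Lambda/m\le\theta e_i,$$

where the first inequality uses that $1/\theta$ is an integer. By property 3, the initial values have expected weighted sum at most $4\theta\Lambda$.

Third, $\nu_i$ never decreases. By (7) and Lemma 3.3, the increments have expected weighted sum at most

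$$\frac M{q\theta}\cdot\frac\zeta\beta\frac qM\sum_t\mathrm{tr}\,Z_t\le\theta\Lambda.$$

Therefore $\mathbb E\sum_aw_af_a\le6(1+1/\beta)\theta\Lambda\le12\beta\Lambda\le\xi\Lambda$. This proves Proposition 3.1. ∎

In the applications, if $T=0$, then $YY^\top=BB^\top$ is known. The offline algorithms of [15] and [7] can then be applied to $B$. Otherwise we take $\Lambda$ to be the power of two in $[T,2T)$. We always have $\ell\ge2k/\varepsilon$, so (3) gives

$$T\le(1+\varepsilon)\mathrm{OPT},\qquad\Lambda\le4\,\mathrm{OPT},\qquad\|N\|\le\Lambda/\ell.\tag{8}$$

### 3.4 Reconstruction with Nearly Optimal Memory

With $s=O(k/\varepsilon)$, one sample may miss some directions of $B$. We combine logarithmically many samples, each handling what its predecessors missed. Correlations between different samples are unknown, so we give the samples decreasing weights. This keeps logarithmic factors out of the feature count.

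Set $r=\lceil k/\varepsilon\rceil$ and $\tau=\Lambda/r$. Choose $L=O(\log(2k/\varepsilon))$ with $k4^{-L}\le\varepsilon/L^5$. Use Proposition 3.1 with $s=128r$ and $\xi=\varepsilon/L^5$. Define

$$R=B^\top B+\tau I,\qquad z_i=R^{-1/2}b_i,\qquad H_0=\tau R^{-1}.$$

Then $H_0+\sum_iz_iz_i^\top=I$ and $\sum_i\|z_i\|^2\le k+\|B^\perp\|_F^2/\tau\le2r$. Take $p_i$ proportional to $\|z_i\|^2$, or arbitrary if $B=0$.

**Choosing the samples.** For a sample $\sigma$, put $H_\sigma=H_0+\sum_aw_az_az_a^\top$. For any fixed matrix $\Theta$, property 4 gives

$$\mathbb E\|\Theta(H_\sigma-I)\|_F^2\le(2r/s)\|\Theta\|_F^2.$$

Start with $\Theta_0=V^\top BR^{-1/2}$, which has $k$ rows and norm at most one. For $j=1,\dots,L$, Markov's inequality and properties 1–4 provide a sample $\sigma_j$, with matrix $H_j$, such that

$$\|\Theta_{j-1}(H_j-I)\|_F^2\le\tfrac1{16}\|\Theta_{j-1}\|_F^2,$$

$$\sum_aw_af_a\le4\xi\Lambda,\qquad\sum_aw_a(d_a+\|b_a^\perp\|^2)\le16\Lambda.$$

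Let $\Pi_j$ be the spectral projector of $H_j$ for eigenvalues below $1/2$, and put $\Theta_j=\Theta_{j-1}\Pi_j$. Since $\Pi_j\preceq4(H_j-I)^2$,

$$\|\Theta_j\|\le1,\qquad\|\Theta_j\|_F^2\le k4^{-j}.$$

**Merging the samples.** Concatenate $\sigma_1,\dots,\sigma_L$ and the trivial sample. In $\sigma_j$, multiply the weights by $j^{-4}$ and multiply $d,f$ by $4j^2$. In the trivial sample, multiply the weights by $\xi$ and $f$ by $2$. By (1), the result is a certified sample. From now on, $w,d,f$ refer to this merged sample. They satisfy

$$w_ad_a\le\tau,\qquad\sum_aw_af_a=O(\xi\Lambda),\qquad\sum_aw_a(d_a+\|b_a^\perp\|^2)=O(\Lambda).\tag{9}$$

With $\alpha=\xi+\sum_{j\le L}j^{-4}\in[1,3]$, put

$$A=\alpha H_0+\sum_aw_az_az_a^\top=\xi I+\sum_{j=1}^Lj^{-4}H_j.$$

Let $\Phi_j=\Theta_{j-1}(I-\Pi_j)H_j^{-1}$. Then $\Theta_0=\Theta_L+\sum_j\Phi_jH_j$ and $\Phi_jH_j\Phi_j^\top\preceq2\Theta_{j-1}\Theta_{j-1}^\top$. Sum the positive semidefinite matrices

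$$\begin{pmatrix}j^4\Phi_jH_j\Phi_j^\top&\Phi_jH_j\\H_j\Phi_j^\top&j^{-4}H_j\end{pmatrix}\ (1\le j\le L),\qquad\begin{pmatrix}\xi^{-1}\Theta_L\Theta_L^\top&\Theta_L\\\Theta_L^\top&\xi I\end{pmatrix},$$

and take a Schur complement. This gives

$$\Gamma:=\Theta_0A^{-1}\Theta_0^\top\preceq2\sum_{j=1}^Lj^4\Theta_{j-1}\Theta_{j-1}^\top+\xi^{-1}\Theta_L\Theta_L^\top.$$

Consequently,

$$\mathrm{tr}\,\Gamma=O(k),\qquad\|\Gamma\|=O(L^5).\tag{10}$$

**Sparsifying.** For $C=\sum_aw_ab_ab_a^\top$, (9) implies

$$\sum_aw_az_a^\top A^{-1}z_a=\mathrm{tr}\,C(C+\alpha\tau I)^{-1}\le k+\frac1\tau\sum_aw_a\|b_a^\perp\|^2=O(r).$$

Apply Theorem 2.1 with accuracy $1/2$ to the families $\sqrt{w_a}A^{-1/2}z_a$ and $\sqrt{w_ad_a/\tau}\,\mathbf 1_{\{a\}}$, and to the sum $\sum_aw_af_a$. We obtain new weights $u_a$ on $O(r)$ members such that

$$A':=\alpha H_0+\sum_au_az_az_a^\top\succeq A/2,\qquad u_ad_a\le2\tau,\qquad\sum_au_af_a=O(\xi\Lambda).\tag{11}$$

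Let $S$ consist of the features of these members.

**Putting it together.**

**Theorem 3.4.** *There is a deterministic one-pass algorithm using $mk\cdot\mathrm{poly}(1/\varepsilon,\log2k)$ words that, at any time, returns $O(k/\varepsilon)$ features $S$ and a decoder $D$ of rank at most $k$ with*

$$\|Y-DY_S\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Write $i(a)$ for the feature of member $a$, and define

$$X=\Theta_0A'^{-1}\sum_au_az_a\mathbf 1_{\{i(a)\}}^\top.$$

The decoder is $VX$, restricted to the columns in $S$. By orthogonality, (3), and $YY^\top=BB^\top+N$,

$$\|Y-VXY\|_F^2\le T+\|V^\top B-XB\|_F^2+2k\|N\|+2\,\mathrm{tr}(XNX^\top).$$

We have $V^\top B-XB=\alpha\Theta_0A'^{-1}H_0R^{1/2}$. Since $H_0RH_0=\tau H_0$ and $\alpha H_0\preceq A'$, its squared Frobenius norm is at most $2\alpha\tau\,\mathrm{tr}\,\Gamma=O(\varepsilon\Lambda)$.

Let $\widehat X$ have columns $\sqrt{u_a}\,\Theta_0A'^{-1}z_a$. Then $\widehat X\widehat X^\top\preceq\Theta_0A'^{-1}\Theta_0^\top\preceq2\Gamma$. The certificate (4), together with (10) and (11), gives

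$$\mathrm{tr}(XNX^\top)\le2\tau\|\widehat X\|_F^2+\|\widehat X\|^2\sum_au_af_a=O(\tau k+L^5\xi\Lambda)=O(\varepsilon\Lambda).$$

The error bound follows from (8), and the memory bound from Proposition 3.1. ∎

### 3.5 Clustering and Prescribed Budgets

With a larger $s$, one sample suffices, and offline algorithms can be run on a surrogate built from its certificate. Fix $h\ge k$ and take $s=\lceil32h^2/\varepsilon^2\rceil$. Each application will specify $\xi$. In this subsection, put

$$\tau=\Lambda/h,\qquad R_\perp=B^{\perp\top}B^\perp+\tau I,\qquad g_i=(v_i,R_\perp^{-1/2}b_i^\perp),\qquad t_i=\|b_i^\perp\|^2+e_i.$$

The matrix $H=\sum_ig_ig_i^\top$ is block diagonal, with $H\preceq I$ and $\mathrm{tr}\,H\le2h$. Also $\sum_it_i=T$. Take $p_i=\|g_i\|^2/(2\,\mathrm{tr}\,H)+t_i/(2T)$. Properties 2 and 4 and Markov's inequality provide a sample with

$$\Big\|\sum_aw_ag_ag_a^\top-H\Big\|\le\varepsilon,\qquad\Big|\sum_aw_at_a-T\Big|\le\varepsilon\Lambda,\qquad\sum_aw_af_a\le4\xi\Lambda.\tag{12}$$

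Consider any family of vectors $x_a=(b_a,\eta_a)$ with weights $u_a\ge0$, and put $\bar g_a=(g_a,\eta_a/\sqrt\tau)$. Call the family **faithful** if

$$\Big\|\sum_au_a\bar g_a\bar g_a^\top-H\oplus0\Big\|=O(\varepsilon),\qquad\sum_au_a(\|b_a^\perp\|^2+\|\eta_a\|^2)=T\pm O(\varepsilon\Lambda).\tag{13}$$

By Cauchy–Schwarz, the first condition holds if $\|\sum_au_ag_ag_a^\top-H\|\le\varepsilon$ and $\|\sum_au_a\eta_a\eta_a^\top\|=O(\varepsilon^2\tau)$.

The following lemma uses the head–tail argument of [7, 8].

**Lemma 3.5.** *Let $0\preceq P\preceq I$ have rank at most $h$, and define*

$$\varphi(P)=\mathrm{tr}\,N+\sum_i(b_i,0)^\top(I-P)(b_i,0).$$

*Every faithful family satisfies $\sum_au_ax_a^\top(I-P)x_a=\varphi(P)\pm O(\varepsilon)(\varphi(P)+\Lambda)$.*

*Proof.* Let $Q=I-P$ and $W=R_\perp\oplus\tau I$. Let $\Psi$ be $B^\top V$ padded with zero rows. Then $x_a=[\Psi\mid W^{1/2}]\bar g_a$. Partition $\Delta=\sum_au_a\bar g_a\bar g_a^\top-H\oplus0$ after its first $k$ coordinates. The difference to be bounded equals

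$$\mathrm{tr}(Q\Psi\Delta_{11}\Psi^\top)+2\,\mathrm{tr}(Q\Psi\Delta_{12}W^{1/2})-\mathrm{tr}(PW^{1/2}\Delta_{22}W^{1/2})+\big[\mathrm{tr}(W\Delta_{22})-\mathrm{tr}\,N\big].$$

The bracket is $O(\varepsilon\Lambda)$ in absolute value, by (13). The $h$ largest eigenvalues of $W$ sum to at most $2\Lambda$, and both $P$ and $\Delta_{12}$ have rank at most $h$. Writing $\psi=\|Q^{1/2}\Psi\|_F^2$, the first three terms are therefore $O(\varepsilon\psi)$, $O(\varepsilon\sqrt{\psi\Lambda})$, and $O(\varepsilon\Lambda)$ in absolute value. Finally, $\sum_iv_iv_i^\top=I$ and the triangle inequality give $\psi\le2\varphi(P)+2\Lambda$. ∎

Below, $\rho_i$ is row $i$ of $N^{1/2}$. The vectors $(b_i,\rho_i)$ have the same Gram matrix as the rows of $Y$. With unit weights they form a faithful family, because $\|N\|\le\varepsilon^2\tau$.

**Theorem 3.6.** *There is a deterministic one-pass algorithm using $mk^2\cdot\mathrm{poly}(1/\varepsilon)$ words that, at any time, returns a nonnegative diagonal matrix $U$ with $O(k/\varepsilon^2)$ nonzero entries such that*

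$$\|U^{1/2}Y(I-P)\|_F^2=(1\pm\varepsilon)\|Y(I-P)\|_F^2$$

*for every orthogonal projector $P$ on $\mathbf R^n$ of rank at most $k$. In particular, the $k$-means cost of every partition into at most $k$ clusters is preserved within $1\pm\varepsilon$.*

*Proof.* Take $h=k$ and $\xi=\varepsilon^2$. For the sample in (12), set $\eta_a=\sqrt{d_a}\,\mathbf 1_{\{a\}}$. By property 1, the first condition of (13) holds with weights $w_a$. By property 1 and (12), $\sum_aw_a\|\bar g_a\|^2=O(k)$.

Apply Theorem 2.1 with accuracy $\varepsilon$ to $\sqrt{w_a}\bar g_a$ and to the sums $\sum_aw_at_a$ and $\sum_aw_af_a$. We obtain $O(k/\varepsilon^2)$ nonzero weights $u_a$ that still satisfy the first condition of (13), with

$$\sum_au_at_a=T\pm O(\varepsilon\Lambda),\qquad\sum_au_af_a=O(\varepsilon^2\Lambda).$$

Whenever $CC^\top\preceq C'C'^\top$, we can write $C=C'O$ with $\|O\|\le1$. Apply this to (4), with $C'=[\mathrm{diag}(d)^{1/2}\mid F^{1/2}]$. It gives

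$$\rho_a=O'\eta_a+\chi_a,\qquad\|O'\|\le1,\qquad\|\chi_a\|^2\le f_a.$$

The family $(b_a,O'\eta_a)$ is faithful. The first condition of (13) survives the contraction $O'$. The second follows from the triangle inequality, since $\sum_au_a\|\chi_a\|^2=O(\varepsilon^2\Lambda)$. Likewise, adding $\chi_a$ changes the square root of any cost in Lemma 3.5 by $O(\varepsilon\sqrt\Lambda)$. Hence both the selected vectors $(b_a,\rho_a)$ and the full family $(b_i,\rho_i)$ have cost $\varphi(P)\pm O(\varepsilon)(\varphi(P)+\Lambda)$.

Let $O''$ be the partial isometry taking the rows of $Y$ to the vectors $(b_i,\rho_i)$. A projector $P$ on $\mathbf R^n$ corresponds to $O''PO''^\top$, which satisfies the hypotheses of Lemma 3.5. The full cost is at least $\mathrm{OPT}\ge\Lambda/4$, so the error is relative. Let $U_{ii}$ be the total weight of the members representing feature $i$.

For $k$-means, take $P$ to be the projector onto the span of the cluster indicators. ∎

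**Theorem 3.7.** *For every $h\ge k$, there is a deterministic one-pass algorithm using $m\cdot\mathrm{poly}(h/\varepsilon)$ words that, at any time, returns at most $h$ features $S$ and a decoder $D$ with*

$$\|Y-DY_S\|_F^2\le(1+\varepsilon)\frac{h+1}{h+1-k}\,\mathrm{OPT}.$$

*Proof.* Take $\xi=\varepsilon^2/h^2$. For the sample in (12), put $\bar d_a=d_a+hf_a$ and $\eta_a=\bar d_a^{1/2}\mathbf 1_{\{a\}}$. By (1) and (4), every list $S$ of at most $h$ members satisfies

$$N[S]\preceq\mathrm{diag}(\bar d_S).\tag{14}$$

We have $w_a\bar d_a=O(\varepsilon^2\tau)$ and $e_a\le\bar d_a\le(1+\xi)e_a+hf_a$. Together with (12), these show that the known family $(b_a,\eta_a)$, with weights $w_a$, is faithful.

Form the matrix with rows $\sqrt{w_a}(b_a,\eta_a)$. By (13), its best rank-$k$ error is at most $T+O(\varepsilon\Lambda)$. Select $S$ by Theorem 2.2, and let $P$ project onto the span of the selected rows. Lemma 3.5 gives

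$$\varphi(P)\le(1+O(\varepsilon))\frac{h+1}{h+1-k}\,T.$$

Define $D$ by $P(b_i,0)=\sum_{a\in S}D_{ia}(b_a,\eta_a)$, and put $\Xi=N^{1/2}$. By (14),

$$\varphi(P)\ge\mathrm{tr}\,N+\|B-DB_S\|_F^2+\|D\Xi_S\|_F^2.$$

Since $D\Xi_S$ has rank at most $h$,

$$2|\langle\Xi,D\Xi_S\rangle|\le\varepsilon\|D\Xi_S\|_F^2+h\|N\|/\varepsilon.$$

Therefore

$$\|Y-DY_S\|_F^2=\|B-DB_S\|_F^2+\|\Xi-D\Xi_S\|_F^2\le(1+\varepsilon)\varphi(P)+\varepsilon\Lambda.$$

Merge any repeated features and apply (8). ∎

## 4. RELATED WORK

**Offline selection.** Deterministic reconstruction with $O(k/\varepsilon)$ features is given in [15], and the sparsification approach to reconstruction is due to Boutsidis, Drineas, and Magdon-Ismail [2]. Deterministic selection for $k$-means appears in [3], with a $1+\varepsilon$ guarantee in [7]. These algorithms have access to all inner products between features. We know of no earlier deterministic one-pass algorithm that attains their guarantees with $o(m^2)$ words independently of the stream length.

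**Streaming selection.** Cohen, Musco, and Musco [8] combine Frequent Directions with random sampling by ridge leverage scores. The quantities $\|z_i\|^2$ in Section 3.4 are scores of this kind. In their setting, the objects to be selected arrive whole. Mahabadi et al. [18] give randomized subset selection algorithms for general turnstile streams.

Randomness simplifies our problem substantially, because features sampled after the stream are likely to be good by the arguments of [7]. Our contribution is to remove the failure probability without storing the correlations needed to check an arbitrary sample. The usual general method for making an offline summary stream, merge-and-reduce [13], introduces factors of $\log n$ in the number of words.

**Techniques.** Boutsidis and Woodruff [5] derandomize adaptive sampling through pairwise independence, evaluating the candidates on the stored matrix. The principle that local correlation on an expanding graph forces global correlation is used by Barak, Raghavendra, and Steurer [4]. Lemma 3.3 follows that principle. It uses a kernel that is homogeneous of degree one, so its estimates add over the stream.

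## 5. LOWER BOUNDS

### 5.1 The Frequent Directions Sketch Is Not Enough

**Theorem 5.1.** *Let $\ell\ge2$ divide $m$, and let $1\le h\le m/\ell$. Consider any deterministic rule that selects $h$ features from the $\ell$-column Frequent Directions sketch, the feature norms, and the stream length. Its worst-case ratio to OPT is at least $2(1-h/m)$, even for $k=1$, unit-norm points, and the best decoder.*

*Proof.* Present the $m$ standard basis vectors, followed by $cm$ copies of $\mathbf 1/\sqrt m$. Each group of $\ell$ orthonormal vectors returns the sketch to zero. Let $S$ be the selected set.

Choose disjoint $h$-sets $S_1=S,S_2,\dots,S_\ell$. The second stream begins with $h$ rounds of the vectors $\mathbf 1_{S_1}/\sqrt h,\dots,\mathbf 1_{S_\ell}/\sqrt h$. It continues with the basis vectors of the remaining features and ends with the same $cm$ points. The two streams have the same sketch, feature norms, and length, so the rule again selects $S$.

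In the second stream, $\mathrm{OPT}\le m$ and all rows in $S$ are identical. Every row has squared norm $1+c$, and each row outside $S$ has inner product $c$ with those in $S$. The reconstruction error is therefore at least

$$(m-h)\Big(1+c-\frac{c^2}{1+c}\Big)=(m-h)\Big(2-\frac1{1+c}\Big).$$

Let $c\to\infty$. ∎

### 5.2 Memory of Order $mk$ Is Necessary

Known lower bounds concern algorithms that output a subspace [12, 14]. A list of feature indices is a much shorter output, but deterministic algorithms still need large memory to produce it.

**Theorem 5.2.** *Let $k\ge2$ and $\kappa=\lfloor k/2\rfloor$. Suppose a deterministic one-pass algorithm selects at most $h$ features with some finite approximation ratio to OPT, on all streams with entries in $\{0,\dots,2^\omega-1\}$. Then it uses at least $\kappa(m-h)\omega-m$ bits, even if it outputs no decoder. For $h\le m/2$ and $\omega\ge3$, this is $\Omega(mk)$ words of $\omega$ bits.*

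*Proof.* Let $\mathcal C$ be a set of $m\times\kappa$ input matrices that lead to the same memory state. For $X\in\mathcal C$, let $S(X)$ be the output when the algorithm continues from that state on $X$.

Suppose $X'\in\mathcal C$ agrees with $X$ on the rows in $S(X)$. The stream $[X'\mid X]$ has rank at most $k$, so $\mathrm{OPT}=0$ and the selected rows must span all rows. Every selected row has two equal halves. Hence all rows do, and $X'=X$.

Thus $X$ is determined within $\mathcal C$ by $S(X)$ and its entries on those rows. This gives $|\mathcal C|\le2^m2^{\omega\kappa h}$. There are $2^{\omega\kappa m}$ possible first halves, and the bound follows. ∎

## 6. CONCLUSION

A deterministic algorithm can select features in one pass and match the offline guarantees for reconstruction and clustering. Its memory is linear in the dimension and independent of the stream length. The Frequent Directions sketch does not contain enough information for this, but the flatness of the pieces it discards makes the missing information inexpensive to certify.

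For reconstruction at fixed $\varepsilon$, the word count is within a $\mathrm{poly}(\log k)$ factor of the lower bound. The exponents of $1/\varepsilon$ and $\log k$ are large, and we have not analyzed finite precision or run experiments. It remains open whether $O(mk/\varepsilon)$ words suffice, as they do for finding a subspace.
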